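# Thompson Sampling Is a Minimax-Optimal Supervisor for Stabilizing Unknown Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Thompson sampling (TS) controls an unknown plant by drawing a model from the posterior and applying that model's control law for one segment. When the state is never reset, rare runs of destabilizing draws can dominate the second moment, so posterior convergence does not imply stability. This work determines when TS is mean-square stable for every prior on a family of plants. For nonlinear plants with linear growth, a Lyapunov function of the state and the posterior is constructed from the Knaster–Kuratowski–Mazurkiewicz lemma. No excitation, identifiability, or backup controller is needed. Under two regularity conditions the resulting criterion is sharp: as the segments lengthen, the worst-case growth rate of TS converges to an explicit number, and no rule that switches among the same laws on the same segments does better. Under additive noise, it suffices that each law stabilize its own model, even if the learner observes only running and terminal costs. With state observations and positive transition densities, the average regret also vanishes. Exact stability thresholds are computed in two examples.

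**Index Terms**—Thompson sampling, supervisory control, mean-square stability, learning-based control.

## I. Introduction

A controller that learns on a running plant must try laws that may be wrong for it, and it inherits the state that those laws leave behind. Thompson sampling (TS) [2] chooses the trials by drawing a model from the posterior. Building on its use in stochastic control [3], [4], Zheng, Shi, Shi, and Wang [1] proposed running TS segment by segment over a function space of control laws. They asked for convergence, small regret, and a mean-square bounded state. Their main analysis starts every segment from the same state, and their stability theorem bounds the state within one segment.

Without resets, a run of bad segments multiplies the state by a factor exponential in the length of the run. Such runs can dominate the second moment even when their probability is exponentially small.

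Existing analyses of posterior sampling mostly exclude this effect. For linear plants, [5] assumes that every candidate gain stabilizes every plant in the support of the prior, and [6] adds an excitation phase. For nonlinear plants with additive noise, [7] obtains second-moment bounds using injected noise and persistent excitation, while [8] resets the state after each episode. The stability of TS for channel selection is studied in [9], which is revisited in Section VI.

Supervisory control instead designs the switching logic with stability in mind [10]. Recent finite-time results cover finite pools of controllers under bounded disturbances [11] and finite families of linear plants [12]. Exact limits of adaptive stabilization are known for particular classes, including Lipschitz uncertainty [13] and jump linear systems [14], [15]. For bandits, TS has been compared with all other policies in terms of the number of mistakes [16]. To our knowledge, no published result makes such a comparison for stability.

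Two difficulties arise. First, the second moment is governed by atypical trajectories, on which the posterior need not converge. Second, several models may remain plausible along these trajectories, and TS keeps using all their laws. We show that each set of plausible models has one weighted geometric mean that is contracted by all its laws simultaneously. These means are then combined into a Lyapunov function.

The contributions are the following.

1. A stability criterion for unmodified TS is proved for arbitrary noise and for possibly infinite-dimensional families of plants. Its constants do not depend on the prior (Theorem 1).
2. A matching lower bound shows that TS has the best worst-case growth rate among all supervisors. Equality holds in the limit of long segments, and at every segment length when the asymptotic growth does not depend on the state (Theorem 2).
3. Under additive noise, TS retains the contraction rate of the matched closed loops, even when it sees only costs (Theorem 3).
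4. With a fixed segment length and no identifiability condition, the average regret tends to zero (Theorem 4).

Several ingredients are classical. Geometric means of likelihoods define the Hellinger transform [17], and martingales built from integrated likelihoods are used in consistency proofs [18], [1]. Our criterion has the form of Blackwell's approachability condition [19]. Imposing it on every face of a simplex recalls the completely-S condition for reflected diffusions [20].

Section II states the problem and Section III collects two tools. Section IV contains the main results, Section V extends them to individual plants, Section VI solves two examples, and Section VII concludes.

**Notation:** $\Delta$ is the simplex of probability vectors on $\{1,\dots,N\}$, and $\Delta_I$ is its face on the index set $I$. For $a\in\Delta$ we write $w^a=\prod_i w_i^{a_i}$, with $0^0=1$. For a kernel $P$, $PV(x)=\int V(y)P(x,dy)$. The total variation norm is $\|\cdot\|$.

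## II. Problem Formulation

Consider the plants
$$x(k+1)=f_\theta(x(k),u(k),v(k)),\qquad\theta\in\Theta. \tag{1}$$
The noise $v(k)$ is i.i.d., all spaces are standard Borel, and all maps are jointly Borel. The set $\Theta$ is a compact metric space with metric $d$. It may be finite, or an infinite-dimensional set of functions.

Each model $\vartheta\in\Theta$ comes with a control law $g_\vartheta$. Let $P_{\theta,\vartheta}$ be the transition kernel of plant $\theta$ under the law $g_\vartheta$. The size of the state is measured by an unbounded function $V\ge1$. The choice $V(x)=1+|x|^2$ gives mean-square stability.

**Assumption 1.** There is $L\ge1$ such that $P_{\theta,\vartheta}V\le LV$ for all $\theta,\vartheta$.

This is a linear growth condition. Mismatched loops may be unstable.

The true plant $\theta^*$ is drawn from a prior $\mu$, and the initial state $x$ is known. Time is divided into segments of length $K$, and a single law $g_{\vartheta_t}$ is applied during segment $t=0,1,\dots$. The state is never reset. Write $x_t=x(tK)$ and $V_t=V(x_t)$. After segment $t$, the learner receives a report of one of two types:

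- A *state report* is the trajectory of the segment.
- A *cost report* is the sum of the stage costs $c(x(k),u(k))$ over the segment, together with the terminal cost $V_{t+1}$.

Let $\mathcal H_t$ be the history of choices and reports before segment $t$. A *supervisor for $\mu$* is any rule that selects $\vartheta_t\in\operatorname{supp}\mu$ using $\mathcal H_t$ and independent randomness. Expectation is denoted by $\mathbb E_{\mu,x}$, and by $\mathbb E_{\theta,x}$ when the true plant is $\theta$.

**Definition 1.** A supervisor $s$ *stabilizes* $\mu$ if there are $C<\infty$ and $\rho<1$ such that
$$\mathbb E_{\mu,x}V(x(k))\le C\big(\rho^kV(x)+1\big)\quad\text{for all }x,k. \tag{2}$$
Its *growth factor* per segment is
$$\mathsf G_K(s,\mu)=\limsup_{t\to\infty}\Big(\limsup_{V(x)\to\infty}\frac{\mathbb E_{\mu,x}V_t}{V(x)}\Big)^{1/t}. \tag{3}$$

Inequality (2) implies $\mathsf G_K\le\rho^K$. If $\theta$ is an atom of $\mu$, it also gives the same bound for plant $\theta$ alone, with $C/\mu(\{\theta\})$ in place of $C$.

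Three questions are addressed:

1. When does TS stabilize every prior?
2. Can another supervisor do better?
3. Does TS also learn to control optimally?

## III. Preliminaries

### A. Geometric Mixtures

**Definition 2.** Let $M=(M_1,\dots,M_N)$ be probability measures with densities $m_i$ with respect to a common measure. For $a\in\Delta$, the *geometric mixture* $M^a$ is the measure with density $\prod_i m_i^{a_i}$.

This measure is not normalized, and it does not depend on the dominating measure.

**Lemma 1.** Let $a,a'\in\Delta$, $\delta\in(0,1)$, and $F\ge0$.

1. $M^a\le\sum_i a_iM_i$.
2. $M^{(1-\delta)a+\delta a'}\le(1-\delta)M^a+\delta M^{a'}$.
3. If $a_j>0$, then $\int F\,dM^a\le(\int F^{1/a_j}dM_j)^{a_j}$.
4. Let a label $i$ have prior $w$, let $y$ have law $M_i$ given $i$, and let $w'$ be the posterior. Then $\mathbb E[F(y)(w')^a]=w^a\int F\,dM^a$.

*Proof.* Parts 1 and 2 follow from the arithmetic–geometric mean inequality, and part 3 from Hölder's inequality. In part 4, $y$ has density $m=\sum_iw_im_i$, and $mw_i'=w_im_i$. Since $\sum_ia_i=1$, we get $m\,(w')^a=w^a\prod_im_i^{a_i}$. ∎

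### B. A Covering Lemma

The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [21] concerns closed sets $C_i\subseteq\Delta_I$, $i\in I$. It states that they have a common point if $\Delta_J\subseteq\bigcup_{i\in J}C_i$ for every nonempty $J\subseteq I$. We use the following standard consequence.

**Lemma 2.** Let $O_1,\dots,O_N$ be relatively open in $\Delta$. Suppose that every $a\in\Delta$ belongs to $O_j$ for some $j\in\operatorname{supp}a$. Then, for each nonempty $I$, there is $a^I\in\bigcap_{j\in I}O_j$ whose support is exactly $I$.

*Proof.* The functions $\chi_j(a)=a_j\min\{1,\operatorname{dist}(a,\Delta\setminus O_j)\}$ are continuous. At every $a$, their maximum is positive and is attained in $\operatorname{supp}a$. Hence the sets $C_j=\{a\in\Delta_I:\chi_j(a)=\max_i\chi_i(a)\}$, $j\in I$, satisfy the KKM hypothesis. At a common point, $\chi_j>0$ for all $j\in I$. ∎

## IV. Main Results

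### A. The Learning Algorithm and Its Lyapunov Function

We use the segment structure of [1], with the exact Bayesian posterior in place of the reward-based update used there.

> **Algorithm 1: Segment-based TS.** For $t=0,1,\dots$:
> 1. Form the posterior $\mu_t=\mathbb P(\theta^*\in\cdot\mid\mathcal H_t)$.
> 2. Draw $\vartheta_t\sim\mu_t$ with fresh randomness.
> 3. Apply $g_{\vartheta_t}$ for $K$ steps and record the report.

For the analysis, partition $\Theta$ into nonempty Borel cells $\Theta_1,\dots,\Theta_N$. A tuple $\beta=(\beta_1,\dots,\beta_N)$ is *admissible at level $\ell$* if each $\beta_i$ is a law of the pair (plant, initial state) on $\Theta_i\times\{V=\ell\}$. For state reports, we also require all $\beta_i$ to have the same deterministic initial state.

Let $M_{\beta,\vartheta}$ be the tuple whose $i$th entry is the law of the report of one segment, started from $\beta_i$ and run under $g_\vartheta$. Let $V^+$ be the terminal value of $V$, which is a function of the report.

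**Definition 3.** For $a\in\Delta$, $R_j(a)$ is the infimum of the numbers $r\ge0$ for which there is $b<\infty$ such that
$$\int V^+\,dM_{\beta,\vartheta}^{\,a}\le r\ell+b \tag{4}$$
for all $\ell$, all $\beta$ admissible at level $\ell$, and all $\vartheta\in\Theta_j$.

Thus $R_j(a)<1$ means that the laws of cell $j$ contract the geometric mixture with weights $a$. No learning is involved in this quantity.

**Theorem 1.** Let Assumption 1 hold, with either type of report. Suppose that, for some partition and some $q>0$,
$$\min_{j\in\operatorname{supp}a}R_j(a)<q\qquad\text{for every }a\in\Delta. \tag{5}$$
Let $w_t=(\mu_t(\Theta_i))_{i\le N}$. There are $q_1\in(0,q)$, $b<\infty$, and a continuous $\Psi:\Delta\to[1,\infty)$, all independent of the prior, such that under TS the process $W_t=V_t\Psi(w_t)$ satisfies
$$\mathbb E[W_{t+1}\mid\mathcal H_t]\le q_1W_t+b. \tag{6}$$
Consequently $\mathsf G_K(\mathrm{TS},\mu)\le q_1$ for all $\mu$. If $q\le1$, TS stabilizes every prior, with a common $C$ and with $\rho=q_1^{1/K}$.

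*Proof.* **Step 1: common weights for each set of cells.** Lemma 1(1) shows that (4) always holds with $(r,b)=(L^K,0)$.

Fix $a$ and $\delta\in(0,1)$. Every $a'$ sufficiently close to $a$ satisfies $a'\ge(1-\delta)a$ coordinatewise, so $a'=(1-\delta)a+\delta a''$ for some $a''\in\Delta$. Lemma 1(2) then gives $R_j(a')\le R_j(a)+\delta L^K$. The sets $O_j=\{R_j<q\}$ are therefore open.

By (5) and Lemma 2, every nonempty $I$ has a vector $a^I$, with support $I$, such that $R_j(a^I)<q$ for all $j\in I$. There are finitely many pairs $(I,j)$. Hence a single pair $(q_0,b_0)$, with $0\le q_0<q$ and $b_0\geq 0$, satisfies (4) whenever $a=a^I$ and $j\in I$.

**Step 2: the effect of one segment.** Put $\varphi_I(w)=w^{a^I}\in[0,1]$. Let $\beta_i$ be the conditional law of $(\theta^*,x_t)$ given $\mathcal H_t$ and $\theta^*\in\Theta_i$. For cells of weight zero, make any admissible choice. Almost surely, this tuple is admissible at level $V_t$.

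Given $\mathcal H_t$, the sample $\vartheta_t$ is independent of $(\theta^*,x_t)$. Lemma 1(4) yields
$$\mathbb E[V_{t+1}\varphi_I(w_{t+1})\mid\mathcal H_t,\vartheta_t]=\varphi_I(w_t)\int V^+\,dM_{\beta,\vartheta_t}^{\,a^I}.$$
The integral is at most $q_0V_t+b_0$ if $\vartheta_t$ lies in a cell indexed by $I$, and at most $L^KV_t$ otherwise. TS selects cell $j$ with probability $w_{t,j}$, so
$$\mathbb E[V_{t+1}\varphi_I(w_{t+1})\mid\mathcal H_t]\le V_t\varphi_I(w_t)\Big(q_0+L^K\sum_{j\notin I}w_{t,j}\Big)+b_0. \tag{7}$$

**Step 3: absorbing the excess into larger sets.** For $1\le n\le N$, define
$$\Psi_n(w)=\sum_{|I|=n}\varphi_I(w),\qquad D_n(w)=L^K\sum_{|I|=n}\varphi_I(w)\sum_{j\notin I}w_j.$$
These functions are continuous, with $\Psi_1=1$ and $D_N=0$. If $D_n(w)>0$, then $w$ has at least $n+1$ positive coordinates, and hence $\Psi_{n+1}(w)>0$.

Let $\delta=(q-q_0)/2$ and $\zeta_1=1$. Given $\zeta_n$ with $n<N$, the function $\Psi_{n+1}$ is bounded away from zero on the compact set $\{\zeta_nD_n\ge\delta/N\}$. We can therefore choose $\zeta_{n+1}>0$ such that
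$$\zeta_nD_n\le\delta/N+\delta\zeta_{n+1}\Psi_{n+1}\quad\text{on }\Delta. \tag{8}$$
Set $\Psi=\sum_n\zeta_n\Psi_n\ge1$. Summing (8) gives $\sum_n\zeta_nD_n\le\delta\Psi$. Multiplying (7) by $\zeta_{|I|}$ and summing over $I$ now gives (6), with $q_1=q_0+\delta$.

Iterating (6),
$$\mathbb E_{\mu,x}V_t\le q_1^t(\max\Psi)V(x)+b\sum_{i<t}q_1^i.$$
Inside a segment, the expectation of $V$ grows by at most $L^K$. The remaining claims follow. ∎

**Remark 1.** The proof only needs each cell to be selected with probability at most a constant times its posterior weight. For finite $\Theta$, it therefore also covers the maximum a posteriori rule. Such certainty-equivalence rules can lock onto a suboptimal law [22], whereas Theorem 4 shows that TS does not.

### B. Optimality Among All Supervisors

In this subsection the reports are state reports.

**Assumption 2.** The kernels $P_{\theta,\vartheta}$ have densities $p_{\theta,\vartheta}(x,y)$ with respect to a common probability kernel. There are $d_0>0$ and a function $Z(x,y)\ge0$ such that
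$$p_{\theta,\vartheta}\le e^{\epsilon Z}p_{\theta',\vartheta'},\qquad \int V(y)e^{Z(x,y)}P_{\theta,\vartheta}(x,dy)\le LV(x), \tag{9}$$
whenever $\max\{d(\theta,\theta'),d(\vartheta,\vartheta')\}\le\epsilon\le d_0$.

For finite $\Theta$, this follows from Assumption 1 by taking $Z=0$ and $d_0$ small.

For a finitely supported probability measure $\alpha$ on $\Theta$, let $Q_{\alpha,\vartheta}$ be the kernel with density $\prod_\theta p_{\theta,\vartheta}^{\alpha(\theta)}$. Its mass is at most one. Define
$$\overline r_K(\alpha,\vartheta)=\limsup_{V(x)\to\infty}\frac{Q_{\alpha,\vartheta}^KV(x)}{V(x)}, \tag{10}$$
and define $\underline r_K$ in the same way with the lower limit.

Since $0\le Q^KV\le L^KV$, every $r>\overline r_K$ gives a bound $Q^KV\le rV+b$, and every $r<\underline r_K$ gives a bound $Q^KV\ge rV-b$. Composing these bounds shows that $\overline r_K$ is submultiplicative in $K$ and that $\underline r_K$ is supermultiplicative. Hence $r(\alpha,\vartheta)=\lim_K\overline r_K^{1/K}$ exists, and
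$$\underline r_K\le r^K\le\overline r_K. \tag{11}$$
The central quantity is
$$\boxed{\ \Lambda=\sup_\alpha\ \min_{\vartheta\in\operatorname{supp}\alpha}r(\alpha,\vartheta).\ } \tag{12}$$
Let $\overline\lambda_K$ and $\underline\lambda_K$ be given by (12) with $\overline r_K$ and $\underline r_K$ in place of $r$.

**Assumption 3.** There is $H\ge1$ such that $\overline r_K(\alpha,\vartheta)\le H\,\underline r_K(\alpha,\vartheta)$ for all $\alpha,\vartheta,K$.

This says that all large states grow alike, up to a constant. Proposition 1 below verifies both assumptions for a broad class of plants.

**Theorem 2.** Under Assumptions 1 and 2, for every $K$,
$$\underline\lambda_K\le\sup_\mu\inf_s\mathsf G_K(s,\mu)\le\sup_\mu\mathsf G_K(\mathrm{TS},\mu)\le\overline\lambda_K, \tag{13}$$
where the infimum is over all supervisors for $\mu$. Moreover:

1. If $\overline\lambda_K<1$, TS stabilizes every prior, with any $\rho\in(\overline\lambda_K^{1/K},1)$.
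2. If $\underline\lambda_K>1$, there is a finitely supported prior for which $\mathbb E_{\mu,x}V_t$ grows exponentially under every supervisor, whenever $V(x)$ is large enough.
3. Under Assumption 3, all four terms of (13) lie in $[\Lambda^K/H,\ H\Lambda^K]$. Their $K$th roots thus converge to $\Lambda$. If $H=1$, they are equal for every $K$.

*Proof.* **Step 1: upper bound.** Fix $q>\overline\lambda_K$, and choose $0<\epsilon\le\min\{1,d_0\}$ with $\overline\lambda_K+\epsilon L^K<q$. Take cells of diameter at most $\epsilon$, and points $\theta_i\in\Theta_i$.

Let $\pi_{ij}$ be the density of a segment started at $x$ under plant $\theta_i$ and law $g_{\theta_j}$. Let $S$ be the sum of $Z$ along the segment. For $\vartheta\in\Theta_j$, (9) bounds the density of the $i$th entry of $M_{\beta,\vartheta}$ by $e^{\epsilon S}\pi_{ij}$. Since $e^{\epsilon S}\le1+\epsilon e^S$, the density of $M_{\beta,\vartheta}^{\,a}$ is at most
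$$\prod_i\pi_{ij}^{a_i}+\epsilon e^S\sum_ia_i\pi_{ij}.$$
With $\alpha=\sum_ia_i\delta_{\theta_i}$, this gives
$$\int V^+dM_{\beta,\vartheta}^{\,a}\le Q_{\alpha,\theta_j}^KV(x)+\epsilon L^KV(x).$$
Thus $R_j(a)\le\overline r_K(\alpha,\theta_j)+\epsilon L^K$, and (5) holds. Theorem 1 gives the last inequality of (13) and part 1.

**Step 2: lower bound.** Take a finitely supported prior $\alpha$ and a number $q$ with $0<q<\min_{\vartheta\in\operatorname{supp}\alpha}\underline r_K(\alpha,\vartheta)$. If this minimum is zero, there is nothing to prove. There is $b\ge0$ such that $Q_{\alpha,\vartheta}^KV\ge qV-b$ for all $\vartheta\in\operatorname{supp}\alpha$.

Fix a supervisor. Its decision rule and its randomization are the same under every plant. The geometric mixture, with weights $\alpha$, of the laws of the first $t$ segments is therefore generated by the same supervisor and the kernels $Q_{\alpha,\vartheta}$. Let $z_t$ be the integral of $V_t$ under this mixture, which has mass at most one. Then
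$$z_0=V(x),\qquad z_{t+1}\ge qz_t-b.$$
By Lemma 1(1),
$$\mathbb E_{\alpha,x}V_t\ge z_t\ge q^tV(x)-b\sum_{i<t}q^i. \tag{14}$$
Hence $\mathsf G_K(s,\alpha)\ge\min_{\vartheta\in\operatorname{supp}\alpha}\underline r_K(\alpha,\vartheta)$, which proves the first inequality of (13). For $q>1$, the right side of (14) grows exponentially when $V(x)>b/(q-1)$. This proves part 2.

Part 3 follows from (11) and Assumption 3. ∎

**Corollary 1.** Under Assumptions 1–3, the following are equivalent.

- (a) $\Lambda<1$.
- (b) There is $\rho<1$ such that, for all large $K$, TS satisfies (2) with this $\rho$ for every prior.
- (c) There is $\rho<1$ such that, for infinitely many $K$, every prior has a supervisor satisfying (2) with this $\rho$.

If $\Theta$ is finite and $H=1$, then for each fixed $K$, TS stabilizes every prior if and only if every prior is stabilized by some supervisor.

*Proof.* If $\Lambda<\rho<1$, then $H\Lambda^K<\rho^K$ for large $K$, so (a) implies (b). Clearly (b) implies (c). Under (c), (13) gives $\Lambda^K/H\le\rho^K$ for infinitely many $K$, so $\Lambda\le\rho$.

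For the last statement, take singletons as cells, so that $R_j=\overline r_K=\underline r_K$. If every prior can be stabilized, (14) gives (5) with $q=1$, and Theorem 1 applies. ∎

**Proposition 1.** Let $V=1+|x|^2$, and let the closed loops be
$$x^+=F_{\theta,\vartheta}(x)+\Sigma_{\theta,\vartheta}(x)^{1/2}v,$$
with $v$ standard Gaussian. Suppose that:

- $F/\sqrt V$ and $\Sigma/V$ are bounded and Lipschitz in $(\theta,\vartheta)$, uniformly in $x$;
- $\Sigma/V$ is uniformly positive definite;
- $F(se)/s$ and $\Sigma(se)/s^2$ converge as $s\to\infty$, uniformly over unit vectors $e$.

Then Assumptions 1–3 hold, after multiplying $d$ by a constant.

*Proof.* In the variable $z=x^+/\sqrt{V(x)}$, all transition densities lie between two fixed functions $\underline p$ and $\overline p$ of the form $c_1e^{-c_2|z|^2}$, with $c_1,c_2>0$. So do their geometric mixtures. The log-densities are Lipschitz in $(\theta,\vartheta)$ with constant $O(1+|z|^2)$. Taking $Z=\kappa(1+|z|^2)$ with $\kappa$ small, and rescaling $d$, gives Assumptions 1 and 2.

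Fix $\alpha$ and $\vartheta$, and let $p^\infty(e,z)$ be the limit of the mixture density at $x=se$. Suppose that $0\le\Phi\le CV$ and that $\Phi(se)/s^2\to\phi(e)$ for each $e$. By dominated convergence, uniformly in $e$,
$$\frac{Q_{\alpha,\vartheta}\Phi(se)}{s^2}\to\mathcal T\phi(e):=\int|z|^2\phi(z/|z|)\,p^\infty(e,z)\,dz.$$
By induction, $\overline r_K=\sup_e\mathcal T^K1(e)$ and $\underline r_K=\inf_e\mathcal T^K1(e)$. Since $\underline p$ and $\overline p$ are radial, every bounded $\phi\ge0$ satisfies $\sup\mathcal T\phi\le H\inf\mathcal T\phi$, where $H=\int|z|^2\overline p\,dz\big/\int|z|^2\underline p\,dz$. ∎

### C. Additive Noise and Cost-Only Learning

When the noise does not scale with the state, (5) can be verified from the matched loops alone. Assumptions 2 and 3 are not needed.

**Theorem 3.** Let $V=1+|x|^2$, and let the closed loops be $x^+=F_{\theta,\vartheta}(x)+v$, where $v$ has finite moments of all orders. Suppose that:

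- $(\theta,\vartheta)\mapsto F_{\theta,\vartheta}$ is a continuous map into the space with norm $\sup_x|F(x)|/(1+|x|)$;
- the matched maps $F_{\vartheta,\vartheta}$ have a common Lipschitz constant $L_F$;
- their $K$-fold iterates satisfy $|F_{\vartheta,\vartheta}^K(x)|\le\gamma|x|+C_0$, with common constants $\gamma\in[0,1)$ and $C_0$.

Then, with either type of report, (5) holds for every $q>\gamma^2$. In particular, TS stabilizes every prior, and $\mathsf G_K(\mathrm{TS},\mu)\le\gamma^2$.

*Proof.* Compactness gives a uniform linear growth bound, and hence Assumption 1. For $\delta\in(0,1]$, choose cells such that $|F_{\theta,\vartheta}(x)-F_{\vartheta,\vartheta}(x)|\le\delta(1+|x|)$ whenever $\theta$ and $\vartheta$ lie in the same cell.

For such a pair, the error $e_k=|x(k)-F_{\vartheta,\vartheta}^k(x)|$ satisfies $e_0=0$ and
$$e_{k+1}\le L_Fe_k+\delta(1+|x(k)|)+|v(k)|.$$
Put $\xi=1+\sum_{k<K}|v(k)|$. Linear growth gives $|x(k)|\le C(|x|+\xi)$ for $k\le K$. Therefore
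$$|x(K)|\le(\gamma+C_1\delta)|x|+C_1\xi,$$
with $C_1$ independent of $\delta$. Choose $\delta$ and $q'$ such that $(\gamma+C_1\delta)^2<q'<q$. Then $V^+\le q'V(x)+C_2\xi^2$ on every path.

Given $a\in\Delta$, pick $j$ with $a_j\ge1/N$. For $\vartheta\in\Theta_j$, Lemma 1(3) and Minkowski's inequality give
$$\int V^+dM_{\beta,\vartheta}^{\,a}\le q'\ell+C_2\big(\mathbb E\xi^{2N}\big)^{1/N}.$$
Thus $R_j(a)\le q'<q$. ∎

**Remark 2.** Theorem 3 is a reset-free counterpart of the stability statement sought in [1]. It needs neither the mutual stabilization of [5] nor the excitation of [7]. For large $K$, it applies in particular to every compact family of stabilizable linear plants with their linear-quadratic gains for positive definite weights.

### D. Analysis of Control Regret

We return to state reports. Write $c_\vartheta(x)=c(x,g_\vartheta(x))$.

**Assumption 4.**

1. $P_{\theta,\vartheta}V^2\le LV^2$ for all $\theta,\vartheta$.
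2. The kernels have densities with respect to a probability measure $\psi$. For each $R$, these densities are at least some $\epsilon_R>0$ when $V(x),V(y)\le R$.
3. Uniformly in $x$ on each set $\{V\le R\}$, $c_\vartheta(x)$ is continuous in $\vartheta$, and $P_{\theta,\vartheta}(x,\cdot)$ is continuous in $(\theta,\vartheta)$ in total variation.
4. There are numbers $J_\theta$, functions $h_\theta$, and a constant $C$ with $|c_\theta|,|h_\theta|\le CV$, such that
$$\Gamma_{\theta,\vartheta}:=c_\vartheta+P_{\theta,\vartheta}h_\theta-h_\theta-J_\theta\ge0,\qquad\Gamma_{\theta,\theta}=0. \tag{15}$$

Condition (15) is the average-cost optimality equation: $g_\theta$ is optimal for plant $\theta$, with cost $J_\theta$. Distinct plants may be indistinguishable in closed loop.

**Theorem 4.** Let Assumptions 1 and 4 hold, and let (5) hold with some $q<1$. Then, for every prior and every initial state, TS satisfies
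$$\lim_{T\to\infty}\int\Big|\frac1T\,\mathbb E_{\theta,x}\sum_{k<T}c(x(k),u(k))-J_\theta\Big|\,\mu(d\theta)=0.$$

*Proof.* **Step 1: uniform integrability.** By Hölder's inequality, (4) implies
$$\int(V^+)^{1+\delta}dM_{\beta,\vartheta}^{\,a}\le(r\ell+b)^{1-\delta}(L^K\ell^2)^\delta.$$
Choose $\delta\in(0,1)$ with $q^{1-\delta}L^{K\delta}<1$. Then (5) holds for the weight $V^{1+\delta}$ with right side $1$. Assumption 1 also holds for this weight, again by Hölder's inequality. Theorem 1 gives $\sup_k\mathbb E\,V(x(k))^{1+\delta}<\infty$.

**Step 2: surviving models are indistinguishable under their laws.** By martingale convergence, $\mu_t$ converges weakly, almost surely, to the conditional law $\mu_\infty$ of $\theta^*$ given the whole history. Its support $\Theta_\infty$ contains $\theta^*$ almost surely.

For a continuous $\phi$ and a probability measure $m$ on $\Theta$, define
$$U_\phi(m,x)=\int\Big\|\int\Big(\phi(\theta)-\int\phi\,dm\Big)P_{\theta,\vartheta}(x,\cdot)\,m(d\theta)\Big\|\,m(d\vartheta).$$
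By Bayes' rule, $U_\phi(\mu_t,x_t)$ is the conditional expected absolute change in the posterior mean of $\phi$ caused by the first transition of segment $t$. This posterior mean is a bounded martingale, so $\mathbb EU_\phi(\mu_t,x_t)\to0$.

By Assumption 4(3), $U_\phi(\cdot,x)$ is weakly continuous, uniformly over $V(x)\le R$. It is also bounded. Hence $\mathbb E[U_\phi(\mu_{t-1},x_t);V_t\le R]\to0$. Conditioning on $\theta^*$ and the past at time $tK-1$ shows that this expectation is at least
$$\epsilon_R\,\mathbb E\Big[\mathbf 1\{V(x(tK-1))\le R\}\int_{\{V\le R\}}U_\phi(\mu_{t-1},y)\,\psi(dy)\Big].$$
It follows that
$$\mathbb E\int_{\{V\le R\}}U_\phi(\mu_\infty,y)\,\psi(dy)\le2\max|\phi|\ \sup_k\mathbb P(V(x(k))>R).$$
Let $R\to\infty$. Almost surely, for $\psi$-almost every $y$, we obtain $U_\phi(\mu_\infty,y)=0$ for all $\phi$ in a countable dense set.

Fix such a $y$. By continuity, the norm in the definition of $U_\phi$ vanishes for every $\vartheta\in\Theta_\infty$. For each Borel set $B$, the continuous function $\theta\mapsto P_{\theta,\vartheta}(y,B)$ is then uncorrelated under $\mu_\infty$ with a dense set of functions. It is therefore constant on $\Theta_\infty$. Thus, almost surely,
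$$P_{\theta,\vartheta}(y,\cdot)=P_{\vartheta,\vartheta}(y,\cdot)\quad\text{for all }\theta,\vartheta\in\Theta_\infty\text{ and }\psi\text{-a.e. }y. \tag{16}$$

**Step 3: surviving laws are optimal.** The argument is a symmetric version of the one behind cost-biased estimation [23]. For $\theta,\vartheta\in\Theta_\infty$, (15) and (16) give
$$\Gamma_{\theta,\vartheta}=J_\vartheta-J_\theta+(P_{\vartheta,\vartheta}-\mathrm{Id})(h_\theta-h_\vartheta)\quad\psi\text{-a.e.}$$
Let $X_k$ be an auxiliary chain with kernel $P_{\vartheta,\vartheta}$ and a fixed initial state. Condition (5) at the vertices of $\Delta$ shows that $\mathbb EV(X_k)$ is bounded. Hence
$$\frac1n\sum_{k=1}^n\mathbb E\,\Gamma_{\theta,\vartheta}(X_k)\to J_\vartheta-J_\theta.$$
The left side is nonnegative, so $J_\vartheta\ge J_\theta$. Exchanging $\theta$ and $\vartheta$ shows that the limit is zero. For large $R$, every summand is at least $\frac12\epsilon_R\int_{\{V\le R\}}\Gamma_{\theta,\vartheta}\,d\psi$. Therefore $\Gamma_{\theta,\vartheta}=0$ $\psi$-almost everywhere.

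**Step 4: summing the gaps.** Let $\gamma_R(\theta,\vartheta)$ be the $\psi$-essential supremum of $\Gamma_{\theta,\vartheta}$ on $\{V\le R\}$. It is bounded, and it is continuous in $\vartheta$ by parts 1 and 3 of Assumption 4. Step 3 gives
$$\mathbb E\gamma_R(\theta^*,\vartheta_t)=\mathbb E\int\gamma_R(\theta^*,\vartheta)\,\mu_t(d\vartheta)\to\mathbb E\int\gamma_R(\theta^*,\vartheta)\,\mu_\infty(d\vartheta)=0.$$
By continuity and separability, the exceptional null set in the essential supremum can be chosen to depend only on $\theta$. Given $\theta^*$, the state $x(k)$ avoids it almost surely for $k\ge1$. Since $\Gamma\le C'V$, for $k\geq1$ and $t=\lfloor k/K\rfloor$ we have
$$\mathbb E\,\Gamma_{\theta^*,\vartheta_t}(x(k))\le\mathbb E\gamma_R(\theta^*,\vartheta_t)+C'\,\mathbb E[V(x(k));V(x(k))>R].$$
By Step 1, the left side tends to zero. Finally, (15) telescopes to
$$\mathbb E_{\theta,x}\sum_{k<T}c(x(k),u(k))-TJ_\theta=\sum_{k<T}\mathbb E_{\theta,x}\Gamma_{\theta,\vartheta_{\lfloor k/K\rfloor}}(x(k))+h_\theta(x)-\mathbb E_{\theta,x}h_\theta(x(T)).$$
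The last two terms are bounded in $L^1(\mu)$, and the result follows on dividing by $T$. ∎

## V. Extension to Every Plant in the Family

For a prior without atoms, (2) is an average over plants. An arbitrarily small amount of forgetting makes the bound uniform.

**Corollary 2.** Let Assumptions 1 and 2 hold with state reports. Let $\overline\lambda_K<1$, let $\mu$ have full support, and fix $\eta\in(0,1]$. Modify TS by replacing its current belief $m$ with $(1-\eta)m+\eta\mu$ whenever $V_t\le R$. For sufficiently large $R$, there are $C<\infty$ and $\rho<1$ such that
$$\sup_{\theta\in\Theta}\mathbb E_{\theta,x}V(x(k))\le C(\rho^kV(x)+1)\quad\text{for all }x,k.$$

*Proof.* By the proof of Theorem 2, (6) holds with $q_1<1$. Take $R\ge2b/(1-q_1)$ and $q_2=(1+q_1)/2$. Consider unmodified TS with any prior $m\ge\eta\mu$, and let $B_t=\{V_1>R,\dots,V_t>R\}$. When $V_t>R$, the right side of (6) is at most $q_2W_t$. Thus
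$$\mathbb E_{m,x}[V_t;B_t]\le C_1q_2^tV(x).$$

Choose $0<\epsilon\le\min\{1/2,d_0\}$ with $q_3:=q_2^{1-\epsilon}L^{K\epsilon}<1$. By compactness and full support, every ball of radius $\epsilon$ has $m$-measure at least some $m_0>0$, independent of $m$. Let $S$ be the sum of $Z$ over the first $t$ segments. By (9) and Hölder's inequality,
$$\begin{aligned}
\mathbb E_{\theta,x}[V_t;B_t]&\le m_0^{-1}\,\mathbb E_{m,x}[e^{\epsilon S}V_t;B_t]\\
&\le m_0^{-1}\big(C_1q_2^tV(x)\big)^{1-\epsilon}\big(L^{Kt}V(x)\big)^\epsilon=C_2q_3^tV(x).
\end{aligned}$$
Between visits to $\{V\le R\}$, the modified algorithm is TS with such a prior. Splitting according to the last visit gives
$$\mathbb E_{\theta,x}V_t\le C_2q_3^tV(x)+C_2R\sum_{i<t}q_3^i.$$
Assumption 1 covers the times inside a segment. ∎

## VI. Examples

Both examples use state reports and are solved exactly.

### A. Channel Selection

Consider remote estimation of a scalar mode $A$, with $|A|>1$, over one of $m$ lossy channels, as in [9]. The error variance $x\ge1$ becomes $A^2x+1$ after a loss and $1$ after a success. Take $V(x)=x$.

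The unknown loss probabilities $\theta_1,\dots,\theta_m$ lie in $[p_0,p_2]\subset(0,1)$, and the smallest is at most $p_1\in[p_0,p_2]$. A model is such a vector together with the index of a best channel, and its law always uses that channel. Models with different indices are placed at distance greater than $d_0$. Assumption 2 then holds with $Z$ constant.

For the law that uses channel $i$,
$$\overline r_K=\underline r_K=\Big(A^2\prod_\theta\theta_i^{\alpha(\theta)}\Big)^K,$$
so $H=1$. Let $I$ be the set of channels designated by the models in $\operatorname{supp}\alpha$. Each of these models satisfies $\prod_{i\in I}\theta_i\le p_1p_2^{|I|-1}$. Bounding the minimum over $I$ by the geometric mean gives the upper bound in
$$\Lambda=A^2\big(p_1p_2^{m-1}\big)^{1/m}.$$
Equality is attained by the uniform mixture of the $m$ models that have one loss probability equal to $p_1$ and the others equal to $p_2$.

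Hence, for every $K$, TS stabilizes all priors if and only if $\Lambda<1$. Otherwise, by (14), no scheduler stabilizes this uniform prior. If the best channel were known, $A^2p_1<1$ would suffice.

**Remark 3.** Take $m=2$, $A=2$, $p_1=0.1$, and $p_2=0.9$, so that $A^2p_1=0.4$. Under any scheduler, the probability that the first $k$ packets are lost, averaged over the two assignments, is at least $(p_1p_2)^{k/2}=0.3^k$. The expected variance is therefore at least $1.2^k$. One good channel is thus not sufficient for stability. This contradicts Theorem 2 in the arXiv version of [9], whose recursion treats the selected channel as independent of the current variance.

### B. Unknown Control Direction

Consider
$$x^+=Ax+(\theta+\sigma v_1)u+v_2,\qquad\theta=\pm1,$$
with $A\ne0$, $\sigma>0$, independent standard Gaussian $v_1,v_2$, and $V=1+x^2$. Put $s=\sigma^{-2}$. The minimum-variance law is $g_\theta(x)=-\theta\kappa x$, where $\kappa=As/(1+s)$. It stabilizes the known plant exactly when $A^2<1+s$, which is the uncertainty threshold of [24].

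Let $\alpha$ have mean $\tau\in[-1,1]$. Completing the square shows that the geometric mixture is the Gaussian law with mean $Ax+\tau u$ and variance $1+\sigma^2u^2$, multiplied by
$$\exp\Big(-\frac{(1-\tau^2)u^2}{2(1+\sigma^2u^2)}\Big).$$
Letting $|x|\to\infty$ gives
$$\overline r_1=\underline r_1=e^{-(1-\tau^2)s/2}\big[(A-\tau\vartheta\kappa)^2+\sigma^2\kappa^2\big].$$
Sub- and supermultiplicativity then give $H=1$. The minimizing law has the sign of $\tau$, and the expression is convex in $\tau$ by Lemma 1(2). The supremum in (12) is therefore attained at $\tau=0$ or $|\tau|=1$:
$$\Lambda=A^2\max\Big\{\frac1{1+s},\ e^{-s/2}\Big(1+\frac{s}{(1+s)^2}\Big)\Big\}.$$

For $s=4$, TS is stable on the whole known-plant range $A^2<5$. For $s=0.2$ and $A=0.99$, however, $\Lambda\approx1.01$. In that case TS with the correct uniform prior destabilizes an open-loop stable plant in mean square, and so does every other supervisor restricted to these two laws.

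**Remark 4.** The supremum over priors in (13) cannot be dropped. Add to the last example a third plant $x^+=0$, with law $u=0$, and take the uniform prior. Always applying the third law stabilizes all three plants. Under either original plant, TS discards the third model after one segment, and it remains unstable.

## VII. Conclusion

The stability of TS without resets is governed by geometric mixtures of the candidate plants. If every mixture is contracted by the law of one of its own components, TS stabilizes every prior. Under Assumptions 1–3 and for long segments, no other supervisor has a better worst-case rate. Under Assumption 4, the same algorithm also has vanishing average regret.

The lower bound concerns state reports and supervisors that use the given laws on the given segments. The constants in Theorem 1 come from compactness and may be large, and Theorem 4 gives no rate of convergence. Quantitative transient bounds and a sharp criterion for cost reports remain open.
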